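\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Uniformly tight bounds for Fisher's exact test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher's $p$-value can be bounded from above by a geometric series,
but for weak dependencies this bound may be too large by a factor of
order $\sqrt n$, where $n$ is the data size. We give two replacements
whose accuracy is guaranteed for every positive dependency. The first
is an upper bound expressed by one incomplete beta function. It is
never worse than the geometric bound, and its relative error is at
most $1/n$, regardless of the marginal frequencies and of the size of
the $p$-value. The second needs only one square root and locates the
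$p$-value within the factor $180451625/143327232\approx1.259$, which is
the best possible constant for that formula. The same argument proves
a conjecture of Zhu, Li and Hayashi on binomial tails.
\end{abstract}

\section{Introduction}

A search for dependency rules $X\rightarrow A$ meets contingency
tables of all kinds: balanced and skewed, nearly independent and
highly significant. A substitute for the exact test should therefore
have a small \emph{relative} error on all tables. It should also err
upwards, so that no rule looks more significant than it is.

With the notations of Table \ref{notations}, the one-sided $p$-value
of Fisher's exact test is
$$p_F=p_0+\dots+p_J,\qquad
p_i=\binom{a+b}{a+i}\binom{c+d}{d+i}\Big/\binom{n}{a+c}.$$
The ratios of consecutive terms,
$$q_i=\frac{p_i}{p_{i-1}}=\frac{(b-i+1)(c-i+1)}{(a+i)(d+i)},$$
decrease with $i$. From this, H\"am\"al\"ainen \cite{H14} obtained
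for positive dependencies ($ad>bc$) the bounds
\begin{equation}\label{old}
p_F\leq ub2=p_0\frac{1-q_1^{J+1}}{1-q_1}\leq ub1=p_0\frac{ad}{ad-bc}
\end{equation}
and the error estimate $ub2-p_F\leq p_0q_1^2/(1-q_1)$; see also
\cite{H16}. Recent work on exact tests still cites \cite{H16} for
certified bounds on $2\times2$ tables \cite{Abr}. The bounds
\eqref{old} are very good for strong dependencies. Near independence,
however, $ub2/p_F$ can be of order $\sqrt n$.

Several other approaches are known. The normal approximation has
explicit bounds on its absolute error \cite{MS}, but these say little
about small $p$-values. Replacing a hypergeometric tail by an
incomplete beta function is an old idea \cite{Wise,Bol,Mol}. To our
knowledge, the classical formulas have no bound on the relative error
that covers all tables. For the binomial distribution, the ratio of the
tail to its first term was studied by Bahadur \cite{Bah}. Zhu, Li and
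Hayashi \cite{ZLH} gave a lower bound for this ratio, which is a discrete
analogue of Birnbaum's inequality for the normal tail \cite{Bir}. They
proved that it is tight within the factor $2$ and conjectured that it is
tight within the factor
$$C_0=\frac{180451625}{143327232}=1.2590184\ldots$$
They also verified a special case by means of Ramanujan's equation.

We improve \eqref{old} in two ways. Theorem \ref{beta} gives an upper
bound $ubB\leq ub2$ with relative error at most $q_1^2/n$. Thus the
worst-case relative error decreases as $1/n$, instead of growing as
$\sqrt n$. Theorem \ref{closed} extends the square-root bound of
\cite{ZLH} to Fisher's test and shows that its worst-case factor is
exactly $C_0$. Corollary \ref{binomial} settles the binomial
conjecture.

The idea is as follows. The numerator and the denominator of $q_i$ are
quadratic in $i$, and the geometric bound replaces them by constants.
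We replace them by linear functions. This produces a binomial tail
with real parameters, fitted at the observed table. When we move to the
next table, the fitted success probability changes by only $2/n$, and
this controls the whole error.

Section \ref{bounds} contains the bounds and their proofs. Section
\ref{eval} compares the guarantees with the errors of earlier
approximations, and Section \ref{concl} concludes.

\begin{table}
\caption{Notations.}
\label{notations}
\begin{center}
\small
\begin{tabular}{ll}
$a=m(XA)$, $b=m(X\neg A)$&absolute frequencies on rows where $X$ holds\\
$c=m(\neg XA)$, $d=m(\neg X\neg A)$&absolute frequencies on the other rows\\
$n=a+b+c+d$&data size\\
$J=\min\{b,c\}$&index of the last term of $p_F$\\
$D=(ad-bc)/n$&excess of $m(XA)$ over its expected value\\
$v=bc/n$, $\theta=(b+c-1)/n$&parameters of the new bounds\\
$C_1=\sqrt{\pi/2}=1.2533141\ldots$&the value of $\int_0^\infty e^{-r^2/2}dr$
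\end{tabular}
\end{center}
\end{table}

\section{Upper bounds}
\label{bounds}

If $bc=0$, then $p_F=p_0$. We therefore assume throughout that
$ad\geq bc\geq1$. Then $D\geq0$, $0<\theta<1$ and $q_1<1$. Our first
theorem gives the new upper bound together with its error.

\begin{theorem}
\label{beta}
Let $\alpha=\frac{ad}{a+d+1}$, $\beta=\frac{bc}{b+c-1}$, and
$$ubB=p_0\,\frac{\alpha}{\theta^\alpha(1-\theta)^\beta}
\int_0^\theta s^{\alpha-1}(1-s)^\beta\,ds.$$
Then
$$p_F\leq ubB\leq\left(1+\frac{q_1^2}{n}\right)p_F
\qquad\text{and}\qquad ubB\leq ub2.$$
\end{theorem}

\begin{proof}
\emph{Step 1: another form of the integral.}
For $0\leq\tau\leq1$, let $h=h_\tau(x)$, $x\geq 0$, solve
$$h'=(1-h)(1-\tau h),\qquad h(0)=0,$$
and let $\psi=\psi_\tau(x)=\int_0^xh$. The function $h$ increases to
$1$ without reaching it, so $0\leq\psi\leq x$ and $\psi/x\to1$ as
$x\to\infty$. For $E\geq0$ and real $w$ with $w+E>0$ we define
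$$H(w,\tau,E)=\int_0^\infty e^{-Ex-w\psi_\tau(x)}dx,\qquad
U(w,\tau,E)=(w+E)H(w,\tau,E).$$
Integrating $(\ln(1-h))'=-1+\tau h$ gives $1-h=e^{-x+\tau\psi}$. Hence
$$U(w,\tau,E)-wH(w-\tau,\tau,E+1)=\int_0^\infty(E+wh)e^{-Ex-w\psi}dx=1,$$
that is,
\begin{equation}\label{rec}
U(w,\tau,E)=1+wH(w-\tau,\tau,E+1).
\end{equation}
The function $W=e^{-\theta\psi_\theta}$ satisfies
$W'=-\theta hW=-\theta W+\theta e^{-x}$ and $W(0)=1$. Therefore
$W=e^{-\theta x}(1-s)/(1-\theta)$, where $s=\theta e^{-(1-\theta)x}$.
We have $\beta=v/\theta$ and $\alpha=(v+D)/(1-\theta)$. Changing the
variable to $s$ in $H(v,\theta,D)=\int_0^\infty e^{-Dx}W^\beta dx$ now
shows that
$$ubB=p_0\,U(v,\theta,D).$$

\emph{Step 2: dependence on $\tau$.}
Let $g=-\partial h/\partial\tau$ and $\rho=1+\tau-2\tau h$.
Differentiating the equation of $h$ with respect to $\tau$, we get
$$g'+\rho g=h(1-h),\qquad
\left(\frac{h^2}{2}-g\right)'+\rho\left(\frac{h^2}{2}-g\right)
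=\frac{(1-\tau)h^2}{2}.$$
Both $g$ and $h^2/2-g$ vanish at $x=0$, and both right-hand sides are
nonnegative. Thus $0\leq g\leq h^2/2$, and $g>0$ for $x>0$. Since $h$
increases, $0\leq-\partial\psi/\partial\tau\leq h\psi/2$. Using
$x\geq\psi$ and $h\,dx=d\psi$, we obtain for $w\geq0$ and $E\geq1$
\begin{equation}\label{deriv}
0\leq\frac{\partial H}{\partial\tau}(w,\tau,E)
\leq\frac w2\int_0^\infty\psi e^{-(w+E)\psi}d\psi=\frac{w}{2(w+E)^2}.
\end{equation}

\emph{Step 3: comparison with $p_F$.}
Let $v_i=(b-i)(c-i)/n$ for $0\leq i\leq J$. Let
$\theta_i=\theta-2i/n$ for $i<J$, and put $\theta_J=\theta_{J-1}$. All
$\theta_i$ lie in $(0,1)$. Since $v_i+D+i=(a+i)(d+i)/n$, we have for
$i<J$
\begin{equation}\label{ratio}
v_{i+1}=v_i-\theta_i,\qquad q_{i+1}=\frac{v_i}{v_{i+1}+D+i+1}.
\end{equation}
Write $U_i=U(v_i,\theta_i,D+i)$. Then $U_J=1$, because $v_J=0$. By
\eqref{rec} and \eqref{ratio}, $U_i=1+e_i+q_{i+1}U_{i+1}$, where
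$$e_i=v_i\bigl(H(v_{i+1},\theta_i,D+i+1)-H(v_{i+1},\theta_{i+1},D+i+1)\bigr).$$
Multiplying by $p_i$ and summing over $i<J$ gives
\begin{equation}\label{identity}
ubB-p_F=\sum_{i=0}^{J-1}p_ie_i.
\end{equation}
Now $0\leq\theta_i-\theta_{i+1}\leq2/n$, so \eqref{deriv} yields
$$0\leq e_i\leq\frac{v_iv_{i+1}}{n(v_{i+1}+D+i+1)^2}
\leq\frac{q_{i+1}^2}{n}\leq\frac{q_1^2}{n}.$$
This proves the first claim.

\emph{Step 4: comparison with $ub2$.}
Let $R_j=U(v-j\theta,\theta,D+j)>0$. By \eqref{rec},
\begin{equation}\label{binrec}
R_j=1+\frac{v-j\theta}{v+D+(j+1)(1-\theta)}R_{j+1}.
\end{equation}
The fraction equals $q_1$ for $j=0$ and is at most $q_1$ for all $j$.
Moreover, $v-J\theta=J(1-J)/n\leq0$, so $R_J\leq1$. Hence
$R_0\leq1+q_1+\dots+q_1^J$, which means $ubB\leq ub2$.
\end{proof}

Since $p_F\leq p_0/(1-q_1)$, the theorem implies
$$ubB-p_F\leq\frac1n\cdot\frac{p_0q_1^2}{1-q_1},$$
which is the error estimate of \cite{H14} divided by the data size. It
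also gives the lower bound $p_F\geq ubB/(1+q_1^2/n)$.

The order $1/n$ is exact for $ubB$. To see this, take $a=b=2$ and
$c=d\to\infty$. Then
$ne_0\to2\frac{\partial H}{\partial\tau}(\frac12,\frac12,1)>0$ and
$p_F\leq3p_0$. By \eqref{identity}, $n(ubB-p_F)/p_F$ stays bounded away
from zero.

Next we turn to a bound without special functions. Let
$$L(v,D)=\frac{1-D+\sqrt{(D+1)^2+4v}}{2}.$$
Equivalently, $y=L-1$ is the nonnegative root of $y(y+D+1)=v$. This is
the function used in \cite{ZLH}, written in our parameters. It is a
natural correction of $ub1$, because $ub1/p_0=1+v/D$, whereas
$L=1+v/(D+L)$. We need three lemmas to compare $U$ with $L$. The first
reduces the comparison to the weakest dependency.

\begin{lemma}
\label{barrier}
Let $v>0$ and $K\geq5/4$. Let $\Phi:[0,\infty)\to(0,1]$ be continuous,
and put $T(D)=1+v\int_0^\infty e^{-(D+1)x}\Phi(x)dx$. If
$T(D)<KL(v,D)$ holds for some $D=D_0\geq0$, then it holds for all
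$D\geq D_0$.
\end{lemma}

\begin{proof}
Otherwise there is a first $D>D_0$ where $T=KL$, and the derivative of
$T-KL$ is nonnegative there. At this point let $\lambda=D+1$, $y=L-1$,
$G=\int_0^\infty e^{-\lambda x}\Phi\,dx$ and $s=\lambda G\in(0,1]$.
We have $vG=Ky+K-1>Ky$ and $v=y(y+\lambda)$. Thus $G(y+\lambda)>K$, and
$$G(2y+\lambda)>2K-s\geq\tfrac52-s.$$
Since $\Phi\leq1$, we have
$\int_t^\infty e^{-\lambda x}\Phi\,dx\geq\max\{G-r,0\}$, where
$r=(1-e^{-\lambda t})/\lambda$. Integration over $t$ gives
$$\int_0^\infty xe^{-\lambda x}\Phi\,dx\geq\int_0^G\frac{G-r}{1-\lambda r}dr
\geq\int_0^G(G-r)(1+\lambda r)dr=G^2\,\frac{3+s}{6}.$$
Consequently,
$$-T'\geq vG^2\,\frac{3+s}{6}>\frac{Ky}{2y+\lambda}\cdot
\frac{(\frac52-s)(3+s)}{6}\geq\frac{Ky}{2y+\lambda}
=-K\frac{\partial L}{\partial D},$$
where the last inequality uses $0<s\leq1$. This is a contradiction.
\end{proof}

The second lemma concerns the Poisson limit. For $u\geq1$ let
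$$f(u)=\int_0^\infty(1+x)^{u-1}e^{-ux}dx,\qquad Q(u)=uf(u),$$
$$Z(u)=1+Q(u)-C_0L(u,0).$$
At integers, $Q$ is Ramanujan's $Q$-function. The use of Ramanujan's
equation in part (iii) follows the special case treated in \cite{ZLH}.
We include a proof because we need a quantitative form.

\begin{lemma}
\label{poisson}
\begin{enumerate}
\item[(i)] For $u\geq1$ we have $Q(u)<C_1\sqrt u$, $f(u)\leq1$ and
$-f'(u)\geq(1-\ln2)u^{-3/2}$.
\item[(ii)] For $u\geq1$ we have $-Z'(u)\leq(0.003+0.042/u)/\sqrt u$.
\item[(iii)] For integers $k\geq2$ we have $Z(k)\leq0$. In addition,
$Z(12)=0$, and $Z(k)<-0.003$ when $k\geq25$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Define $t\geq0$ by $t^2/2=x-\ln(1+x)$, so that
$dx/dt=t(1+x)/x$. Let $Y(t)=t/x$. From
\begin{equation}\label{Y}
Y^2=\int_0^1\frac{2s}{1+sx}\,ds
\end{equation}
we see that $Y$ is decreasing and $Y<1$ for $t>0$. The substitution
$t=r/\sqrt u$ gives
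\begin{align*}
Q(u)&=\sqrt u\int_0^\infty e^{-r^2/2}\,Y(r/\sqrt u)\,dr,\\
-f'(u)&=u^{-3/2}\int_0^\infty\frac{r^2}{2}e^{-r^2/2}\,Y(r/\sqrt u)\,dr.
\end{align*}
Hence $Q(u)<C_1\sqrt u$, and $-u^{3/2}f'(u)$ is increasing. Its value
at $u=1$ is $\int_0^\infty(x-\ln(1+x))e^{-x}dx$, which is at least
$1-\ln2$ by Jensen's inequality. In particular, $f(u)\leq f(1)=1$.

(ii) Let $B(t)=1/x-1/t$ and $z=\sqrt{1+2x/3}\geq1$. Jensen's
inequality in \eqref{Y} gives $t\geq x/z$. Therefore
$$B'(t)=\frac1{t^2}-\frac{t(1+x)}{x^3}\leq\frac{z^3-(1+x)}{zx^2}
=\frac{2(2z+1)}{9z(z+1)^2}\leq\frac16.$$
The above formula for $Q$ can be written as
$$Q(u)=C_1\sqrt u+\int_0^\infty re^{-r^2/2}B(r/\sqrt u)\,dr.$$
Since $B(t)-t/6$ is nonincreasing and
$\int_0^\infty r^2e^{-r^2/2}dr=C_1$, the function
$Q(u)-C_1\sqrt u-C_1/(6\sqrt u)$ is nondecreasing. Thus
$$Q'(u)\geq\frac{C_1}{2\sqrt u}-\frac{C_1}{12u^{3/2}}.$$
By convexity, $(1+s/4)^{-1/2}\leq1-s/10$ for $0\leq s\leq1$. Hence the
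derivative of $L(u,0)=\frac12+\sqrt{u+1/4}$ is at most
$(1-\frac1{10u})/(2\sqrt u)$. Together these give
$$-\sqrt u\,Z'(u)\leq\frac{C_0-C_1}{2}
+\left(\frac{C_1}{12}-\frac{C_0}{20}\right)\frac1u\leq0.003+\frac{0.042}{u}.$$

(iii) Expanding $(1+x)^{k-1}$ in the definition of $f$, we get
\begin{equation}\label{Qsum}
1+Q(k)=\sum_{i=0}^k\frac{k!}{(k-i)!\,k^i}.
\end{equation}
Direct evaluation gives $1+Q(11)<4.85238<C_0L(11,0)$ and
$1+Q(12)=180451625/12^7=4C_0$. Since $L(12,0)=4$, we have $Z(11)<0$ and
$Z(12)=0$.

For the other $k$, define $\vartheta_k$ by
$e^k/2=\sum_{j=0}^{k-1}k^j/j!+\vartheta_kk^k/k!$, so that
$Q(k)=k!\,e^k/(2k^k)-\vartheta_k$. It is proved in \cite{FGKP} that
$\vartheta_k\geq\frac13+\frac{4}{135(k+8/45)}$, and in \cite{Rob} that
$k!\leq\sqrt{2\pi k}\,(k/e)^ke^{1/(12k)}$. Hence
$$-Z(k)\geq\frac{C_0}{2}+C_0\sqrt{k+\tfrac14}-C_1\sqrt k\,e^{1/(12k)}
-\frac23+\frac{4}{135k+24}.$$
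We apply the inequalities $\sqrt{1+z}\geq1+z/2-z^2/8$ and
$1/(1+z)\geq1-z$ for $z\geq0$, and $e^z\leq1+z+0.51z^2$ for
$0\leq z\leq1/24$. After rounding all coefficients downwards, we get
$-Z(k)\geq\varphi(\sqrt k)$ for $k\geq2$, where
$$\varphi(s)=0.0057042s-0.0371575+\frac{0.052934}{s}+\frac{0.029629}{s^2}
-\frac{0.0143}{s^3}-\frac{0.0053}{s^4}.$$
This function is convex for $s\geq\sqrt2$, because there
$$s^6\varphi''(s)\geq s(0.105s^2-0.172)+(0.177s^2-0.106)>0.$$
We have $\varphi(\sqrt{12})\leq-Z(12)=0$, while
$$\varphi(\sqrt{10})>7\cdot10^{-5},\qquad
\varphi(\sqrt{13})>3\cdot10^{-5},\qquad \varphi(5)>0.003.$$
By convexity, $\varphi$ is positive on $[\sqrt2,\sqrt{10}]$, and it is
positive and increasing on $[\sqrt{13},\infty)$. This covers all
remaining $k$.
\end{proof}

Lemma \ref{poisson} bounds $Z$ only at integers, but $v$ need not be an
integer. The third lemma shows that the distance of $\theta$ from $1$
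makes up for the difference.

\begin{lemma}
\label{key}
Let $k$ be a positive integer, and let $v$ and $\theta$ be real numbers
with $0<\theta<1$, $\theta\leq v\leq k$ and
$1-\theta>\frac23(1-v/k)$. Then $U(v,\theta,D)<C_0L(v,D)$ for all
$D\geq0$, and $U(v,\theta,D)<C_1L(v,D)$ for all $D\geq1$.
\end{lemma}

\begin{proof}
By \eqref{rec} and \eqref{deriv},
$$U(v,\theta,D)\leq T(D):=1+vH(v-\theta,1,D+1).$$
Lemma \ref{barrier} applies to $T$ with $\Phi=e^{-(v-\theta)\psi_1}$,
and both $C_0$ and $C_1$ exceed $5/4$. It is therefore enough to prove
$T(1)<C_1L(v,1)$ and $T(0)<C_0L(v,0)$. We have
$\psi_1(x)=x-\ln(1+x)$, so $H(w,1,1)=f(w+1)$.

Since $H$ decreases in its first argument, \eqref{rec} and Lemma
\ref{poisson}(i) give
$$T(1)\leq1+vH(v-1,1,2)=Q(v+1)<C_1\sqrt{v+1}=C_1L(v,1).$$

It remains to bound $T(0)=1+vf(v+1-\theta)$. If $v\leq1$, then
$y=L(v,0)-1\leq(\sqrt5-1)/2$, and
$$\frac{T(0)}{L(v,0)}\leq\frac{1+v}{1+y}=1+\frac{y^2}{1+y}\leq\sqrt5-1<C_0.$$

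Suppose that $v>1$. The hypotheses remain true when $k$ is decreased to
$\lceil v\rceil$, so we may take $k=\lceil v\rceil\geq2$. Let
$u=v+\frac{2(k-v)}{3k}$. Then $v\leq u\leq4v/3$ and $u<v+1-\theta$,
which gives $T(0)<1+vf(u)$. By Lemma \ref{poisson}(i),
$$v\bigl(f(v)-f(u)\bigr)\geq v(u-v)(1-\ln2)\left(\frac{4v}{3}\right)^{-3/2}
\geq\frac{0.13(k-v)}{k\sqrt v}.$$
Using also Lemma \ref{poisson}(ii) on the interval $[v,k]$, we get
\begin{align*}
T(0)-C_0L(v,0)&<Z(v)-v\bigl(f(v)-f(u)\bigr)\\
&\leq Z(k)+\frac{k-v}{\sqrt v}\left(0.003+\frac{0.042}{v}-\frac{0.13}{k}\right).
\end{align*}
The function $0.003k+0.042k/(k-1)$ is convex and is less than $0.13$
at $k=2$ and $k=25$. Hence for $2\leq k\leq25$ the expression in
parentheses is negative, while $Z(k)\leq0$. For $k\geq26$ the last
summand is less than $0.001$, while $Z(k)<-0.003$. In both cases
$T(0)<C_0L(v,0)$.
\end{proof}

We can now determine the worst case of the square-root formula.

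\begin{theorem}
\label{closed}
For every table with $ad\geq bc\geq1$,
$$p_0L(v,D)\leq p_F\leq ubB<C_0\,p_0L(v,D).$$
If $D\geq1$, then $C_0$ can be replaced by $C_1$. The supremum of
$p_F/(p_0L(v,D))$ is $C_0$ over all these tables, and $C_1$ over those
with $D\geq1$.
\end{theorem}

\begin{proof}
For the lower bound we adapt the partial mean argument of \cite{ZLH}.
By \eqref{ratio}, $(v_i+D+i)p_i=v_{i-1}p_{i-1}$. Summing over
$1\leq i\leq J$ gives $\sum_{i\geq1}(D+i)p_i=vp_0$. Let $y=p_F/p_0-1$.
Because the $q_i$ decrease, $\sum_{i\geq j}p_i\leq(1+y)p_j$, and summing
over $j\geq1$ gives $\sum_iip_i\leq y(1+y)p_0$. Thus $v\leq y(y+D+1)$,
which means $1+y\geq L(v,D)$.

For the upper bounds we apply Lemma \ref{key} with $k=J$. We have
$v-\theta=(b-1)(c-1)/n\geq0$ and $v<J$. Moreover,
$a+d\geq2\sqrt{ad}\geq2\sqrt{bc}\geq2J$, so
$$\frac23\left(1-\frac vJ\right)=\frac{2(a+d+J)}{3n}\leq\frac{a+d}{n}<1-\theta.$$

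To approach $C_0$, take $(a,b,c,d)=(12j+1,12,12j^2,12j)$ with
$j\to\infty$. Then $v\to12$, $D\to0$ and $q_i\to(13-i)/12$. Hence
$L\to4$ and, by \eqref{Qsum}, $p_F/p_0\to1+Q(12)=4C_0$.

To approach $C_1$, take $a=d=j+1$ and $b=c=j-1$. Then $D=1$,
$v\to\infty$ and $L=\sqrt{v+1}$. Since $h'\leq1$, we have
$\psi_\theta\leq x^2/2$, and
$$\frac{ubB}{p_0}\geq(v+1)\int_0^\infty e^{-x-vx^2/2}dx=(C_1+o(1))\sqrt v.$$
By Theorem \ref{beta}, $p_F/ubB\to1$, and the claim follows.
\end{proof}

In particular, $\min\{ub2,\,C_0p_0L\}$ is an elementary upper bound
whose relative error is always below $26\%$. No such statement holds
for $ub2$ alone. If $a=b=c=d=j$, then $q_1^i\geq e^{-2}$ for $i\leq j$,
so $ub2\geq e^{-2}(j+1)p_0$. On the other hand,
$p_F<C_0p_0(1+\sqrt{j+1})/2$, so the ratio $ub2/p_F$ is at least a
constant times $\sqrt n$.

Lemma \ref{key} also covers binomial tails. The statement with $C_0$
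below is the conjecture of Zhu, Li and Hayashi. To our knowledge, the
constant $C_1$ for the smaller range was also first proposed in
\cite[Section 6]{ZLH}.

\begin{corollary}
\label{binomial}
Let $S$ be binomial with parameters $N\geq1$ and $0<p<1$, and let $k$
be an integer with $0\leq k\leq pN$. Then
$$\frac{P(S\leq k)}{P(S=k)}<C_0\,\frac{k+1-pN+\sqrt{(pN-k+1)^2+4(1-p)k}}{2}.$$
If $k\leq pN-1$, then $C_0$ can be replaced by $C_1$.
\end{corollary}

\begin{proof}
Put $\theta=1-p$, $v=k\theta$ and $D=pN-k$. The fraction on the right
is $L(v,D)$. If $k=0$, both fractions equal $1$, so let $k\geq1$. The
coefficient of $R_{j+1}$ in \eqref{binrec} is now
$$\frac{(1-p)(k-j)}{p(N-k+j+1)}=\frac{P(S=k-j-1)}{P(S=k-j)},$$
and $R_k=1$. Hence the left-hand side equals $R_0=U(v,\theta,D)$.
Since $1-\theta=1-v/k>0$, Lemma \ref{key} applies.
\end{proof}

Finally, the error of $ubB$ can be reduced further by evaluating some
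initial terms exactly, as was done for the geometric bound in
\cite{H14}.

\begin{corollary}
Let $0\leq l<J$, and let $ubB_l$ be the bound of Theorem \ref{beta} for
the table $(a+l,b-l,c-l,d+l)$. Then
$$0\leq(p_0+\dots+p_{l-1}+ubB_l)-p_F\leq\frac{q_{l+1}^2}{n}(p_l+\dots+p_J).$$
\end{corollary}

\begin{proof}
The shifted table satisfies the assumption of Theorem \ref{beta}. Its
size is $n$, its $p$-value is $p_l+\dots+p_J$, and its first ratio is
$q_{l+1}$.
\end{proof}

\section{Evaluation}
\label{eval}

Table \ref{comparison} takes the six test cases with $p_F\approx0.05$
from \cite{H14}. These were the hardest cases for the geometric bounds
there. The errors of $ub2$ and of the $\chi^2$-approximation are
computed from the rounded values published in that paper. The last
column is the guarantee $q_1^2/n$ of Theorem \ref{beta}. It is more
than a hundred times smaller than the actual error of $ub2$ when
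$n=1000$, and more than a thousand times smaller when $n=10000$.

\begin{table}[ht]
\caption{Relative errors of earlier approximations and the proven
limit for the relative error of $ubB$.}
\label{comparison}
\begin{center}
\small
\begin{tabular}{|r|r|r|r|r|r|r|r|}
\hline
$n$&$m(X)$&$m(A)$&$m(XA)$&$p_F$&$\chi^2$&$ub2$&$ubB$, at most\\
\hline
1000&500&500&263&0.0569&$-12\%$&$18\%$&$0.065\%$\\
1000&200&250&60&0.0429&$-21\%$&$13\%$&$0.051\%$\\
1000&50&200&15&0.0559&$-38\%$&$8\%$&$0.028\%$\\
\hline
10000&5000&5000&2541&0.0526&$-4\%$&$23\%$&$0.0088\%$\\
10000&2000&2500&529&0.0504&$-7\%$&$21\%$&$0.0083\%$\\
10000&500&2000&115&0.0498&$-14\%$&$17\%$&$0.0068\%$\\
\hline
\end{tabular}
\end{center}
\end{table}

The actual error can be well below the guarantee. In the first case,
$p_F/p_0\approx4.3524$ and $ubB/p_0\approx4.3525$, while
$ub2/p_0\approx5.152$ and $L\approx4.255$.

Once $p_0$ is known, $L$ costs a fixed number of arithmetic operations
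and one square root. The bound $ubB$ is not elementary: it needs one
evaluation of the incomplete beta function, much as a $\chi^2$-based
$p$-value needs one evaluation of the error function. All our
guarantees concern exact values and do not include rounding errors.

\section{Conclusions}
\label{concl}

A binomial tail fitted at the observed table gives an upper bound for
Fisher's $p$-value that is never worse than the geometric bounds. Its
relative error is at most $1/n$ for every positive dependency, with no
condition on the lift or on the expected counts. In a data set of a
million rows, every such $p$-value is thus obtained to one part in a
million. When only elementary operations are wanted, a single square
root determines $p_F$ within the factor $C_0\approx1.259$. This factor
is optimal for the formula, and it also holds for binomial tails, as
conjectured in \cite{ZLH}.

\end{document}
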